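\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Optimal stability rates for idempotency of stochastically monotone copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By a theorem of Siburg and Strothmann, the stochastically monotone $2$-copulas with $C*C=C$ are the ordinal sums of the independence copula $\Pi$. We prove a quantitative version of this theorem. Let $C$ be stochastically monotone in the first component and within distance $\varepsilon$ of $C*C$. Measured in the same metric, the distance from $C$ to the ordinal sums of $\Pi$ is at most $8\varepsilon$ for the uniform metric, $O(\varepsilon\log\log(1/\varepsilon))$ for the metric $D_1$, and $O(\varepsilon^{1/p})$ for the metrics $D_p$ with $1<p<\infty$. Each of these orders is optimal as $\varepsilon\to0$. For componentwise concave copulas, the iterated logarithm disappears.
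\end{abstract}

\section{Introduction}

Many models of serial dependence assume that a larger present state makes a larger future state more likely. For a stationary Markov chain $X_0,X_1,X_2,\ldots$ with continuous marginal distribution, this means that the copula $C$ of $(X_0,X_1)$ is concave in its first component. Such a copula is called \emph{stochastically increasing}. Convexity defines the \emph{stochastically decreasing} copulas, and the two classes together form the \emph{stochastically monotone} ones. By \citet{DNO}, the copula of $(X_0,X_2)$ is the Markov product $C*C$. Thus $C$ is idempotent, $C*C=C$, precisely when the dependence at lag two equals the dependence at lag one.

General idempotent copulas were described by \citet{DO}. Under stochastic monotonicity the answer is much simpler: \citet[Theorem~5.1]{SS} showed that only the ordinal sums of the independence copula $\Pi$ remain. Related classifications concern idempotent lower semilinear copulas \citep{MT}, copulas for which $C^\top*C$ is idempotent \citep{CS}, and stochastically increasing copulas for which $C^\top*C$ and $C$ have the same diagonal \citep{Rockel}.

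All of these results start from an exact identity. It is natural to ask whether an almost idempotent copula is close to an idempotent one; \citet{Kitaev} raised the corresponding question for quantum channels in the completely bounded norm. For arbitrary copulas and the uniform metric, the answer is negative (Example~\ref{ex:nonmonotone}). For stochastically monotone copulas, compactness and \citet[Proposition~3.6]{SS} give a positive answer, but no rate. We are not aware of an earlier quantitative result for this class.

This paper determines the optimal rates. Theorem~\ref{thm:uniform} assigns to every stochastically increasing copula $C$ an explicit ordinal sum $E$ of $\Pi$ such that
\[
 -8\,d_\infty(C,C*C)\le C-E\le 2\,d_\infty(C,C*C),
\]
where $d_\infty$ is the uniform metric. The proof does not use the classification of Siburg and Strothmann, and recovers it when $C*C=C$. The best constant for the resulting bound on $d_\infty(C,E)$ lies between $3$ and $8$; we do not determine it.

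The rates change when copulas are compared through their conditional distributions, that is, in the metrics $D_p$ going back to \citet{Tr}. For a metric $d$, let $\omega_d(\varepsilon)$ be the supremum of the $d$-distance to the ordinal sums of $\Pi$ over all stochastically monotone $C$ with $d(C,C*C)\le\varepsilon$. Our main result, Theorem~\ref{thm:main}, states that, as $\varepsilon\to0$,
\[
 \omega_{d_\infty}(\varepsilon)\asymp\omega_{D_\infty}(\varepsilon)\asymp\varepsilon,\qquad
 \omega_{D_1}(\varepsilon)\asymp\varepsilon\log\log\frac1\varepsilon,\qquad
 \omega_{D_p}(\varepsilon)\asymp\varepsilon^{1/p}\quad(1<p<\infty).
\]
The iterated logarithm occurs because monotonicity is required in one direction only. For copulas that are concave in each component, the rate in $D_1$ is linear.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:dual} represents $C-C*C$ by means of a family of dual measures. The upper bounds are proved in Section~\ref{sec:uniform} for $d_\infty$ and $D_\infty$, and in Section~\ref{sec:Dp} for the remaining metrics. Section~\ref{sec:optimal} treats stochastically decreasing copulas and provides the matching lower bounds.

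\section{Notation and preliminaries}\label{sec:prelim}

Copulas are always bivariate; we refer to \citet{Nelsen} for their basic properties. We write $\Pi(u,v)=uv$ and $C^+(u,v)=\min(u,v)$, and $\lambda$ denotes Lebesgue measure. The words increasing and decreasing are meant in the weak sense. Our examples use the following elementary fact: if the measurable functions $h_v:[0,1]\to[0,1]$ increase with $v\in[0,1]$ and satisfy $\int_0^1h_v\dd\lambda=v$, then
\begin{equation}\label{eq:construct}
 C(u,v)=\int_0^uh_v(x)\dd x
\end{equation}
is a copula.

\begin{definition}
The Markov product of two copulas $A$ and $B$ is the copula
\[
 (A*B)(u,v)=\int_0^1\partial_2A(u,t)\,\partial_1B(t,v)\dd t .
\]
A copula $C$ is stochastically increasing (decreasing) if $C(\cdot,v)$ is concave (convex) for every $v$, and stochastically monotone in either case. It is componentwise concave if all sections $C(\cdot,v)$ and $C(u,\cdot)$ are concave.
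\end{definition}

A Markov operator is a positive linear operator on $L^1([0,1])$ that fixes the constants and preserves integrals. In particular, it is a contraction. By \citet{ODN}, the relation $T_C\ind{[0,v]}=\partial_1C(\cdot,v)$ defines a bijection between copulas and Markov operators, and $T_{A*B}=T_AT_B$. Hence
\[
 \partial_1(C*C)(\cdot,v)=T_C\,\partial_1C(\cdot,v).
\]

We parametrize the ordinal sums of $\Pi$ by closed sets. For an interval $J=(a,b)$, let
\[
 g_J(u,v)=\frac{(\min(u,v)-a)(b-\max(u,v))}{b-a}\quad\text{for }u,v\in J,
\]
and $g_J(u,v)=0$ otherwise.

\begin{definition}
A cut set is a closed set $S\subseteq[0,1]$ containing $0$ and $1$. Its gaps are the components of $[0,1]\setminus S$. The ordinal sum of $\Pi$ with cut set $S$ is $E_S=C^+-\sum_Jg_J$, where $J$ runs through the gaps.
\end{definition}

Almost everywhere, we have
\begin{equation}\label{eq:derE}
 \partial_1E_S(\cdot,v)=
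 \begin{cases}
  \ind{[0,a)}+\frac{v-a}{b-a}\ind{[a,b)}&\text{if $v$ lies in the gap }(a,b),\\
  \ind{[0,v)}&\text{if }v\in S.
 \end{cases}
\end{equation}
In particular, this function takes at most one value other than $0$ and $1$.

Besides $d_\infty(A,B)=\max|A-B|$, we use the metrics
\begin{align*}
 D_p(A,B)&=\Big(\int_0^1\norm{\partial_1A(\cdot,v)-\partial_1B(\cdot,v)}_p^p\dd v\Big)^{1/p},\qquad 1\le p<\infty,\\
 D_\infty(A,B)&=\sup_{v}\,\norm{\partial_1A(\cdot,v)-\partial_1B(\cdot,v)}_1 ;
\end{align*}
see \citet{Tr}. As is customary, $D_\infty$ involves the $L^1$-norm in the first variable. Clearly $D_1\le D_p$ for $1\le p\le\infty$. Since $A-B$ vanishes for $u\in\{0,1\}$,
\begin{equation}\label{eq:compare}
 2\max_u|A(u,v)-B(u,v)|\le\norm{\partial_1A(\cdot,v)-\partial_1B(\cdot,v)}_1,
\end{equation}
and so $2d_\infty\le D_\infty$. The letter $K$ denotes absolute constants and $K_p$ constants depending only on $p$. Their values may change from line to line.

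\section{Dual measures of stochastically increasing copulas}\label{sec:dual}

Let $C$ be stochastically increasing, and put
\[
 G=C^+-C,\qquad \varphi(t)=G(t,t)=t-C(t,t),\qquad \Delta=C-C*C.
\]
The function $G$ is nonnegative and vanishes on the boundary of the unit square. It is $1$-Lipschitz in each variable and decreases when one variable moves away from the other. In particular,
\begin{equation}\label{eq:G}
 \varphi(u)-|u-t|\le G(u,t)\le\varphi(s)\qquad\text{whenever }\min(u,t)\le s\le\max(u,t).
\end{equation}

Let $h_v$ be the right-hand derivative of $C(\cdot,v)$. It is decreasing and right-continuous with values in $[0,1]$. There is therefore a unique probability measure $\mu_v$ on $[0,1]$ with
\[
 \mu_v((x,1])=h_v(x),\qquad 0\le x<1.
\]
Since $h_v(x)$ increases with $v$, these measures form a Markov kernel. It is the dual kernel in the sense of \citet{Siegmund}. The next lemma is our basic tool. For the diagonal of $C-C^\top*C$, the analogue of \eqref{eq:defect} appears in the proof of \citet[Proposition~2.2]{Rockel}.

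\begin{lemma}\label{lem:dual}
For all $u,v\in[0,1]$,
\begin{equation}\label{eq:defect}
 \Delta(u,v)=\int G(u,t)\,\mu_v(\mathrm dt).
\end{equation}
Moreover, $G(u,v)=\int(t-u)^+\mu_v(\mathrm dt)$ if $v\le u$.
\end{lemma}

\begin{proof}
For every copula $A$, Fubini's theorem gives
\[
 (A*C)(u,v)=\int_0^1\partial_2A(u,s)\,\mu_v((s,1])\dd s=\int A(u,t)\,\mu_v(\mathrm dt).
\]
The choice $A=C^+$ yields $C(u,v)=\int\min(u,t)\,\mu_v(\mathrm dt)$. Subtracting the formula for $A=C$ proves \eqref{eq:defect}. The case $u=1$ shows that $\mu_v$ has mean $v$, and the second assertion follows from $t-\min(u,t)=(t-u)^+$.
\end{proof}

To measure the mass which $\mu_v$ places inside an interval $J$, we define
\[
 R_J(u,v)=\int g_J(u,t)\,\mu_v(\mathrm dt)\ge0 .
\]

\begin{lemma}\label{lem:interp}
Let $J=(a,b)$, $u\in[a,b]$, $\alpha=\frac{b-u}{b-a}$ and $\beta=1-\alpha$. Then, for all $v\in[0,1]$,
\begin{align}
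 R_J(u,v)&=C(u,v)-\alpha C(a,v)-\beta C(b,v),\label{eq:R}\\
 G(u,v)&=g_J(u,v)-R_J(u,v)+\alpha G(a,v)+\beta G(b,v).\label{eq:interp}
\end{align}
\end{lemma}

\begin{proof}
For every $t\in[0,1]$, we have $g_J(u,t)=\min(u,t)-\alpha\min(a,t)-\beta\min(b,t)$. Integration against $\mu_v$ gives \eqref{eq:R}. Subtracting \eqref{eq:R} from the same identity at $t=v$ gives \eqref{eq:interp}.
\end{proof}

Now let $S$ be a cut set. We split the difference between $C$ and $E_S$ into an oscillation within the gaps and an error caused by mass crossing $S$. If $v$ lies in the gap $J=(a,b)$, let $\bar h_v$ be the mean of $h_v$ over $J$, and put
\[
 f_v=(h_v-\bar h_v)\ind J,\qquad m_S(v)=\max(G(a,v),G(b,v)).
\]
For $v\in S$, put $f_v=0$ and $m_S(v)=\varphi(v)$.

\begin{lemma}\label{lem:split}
We have $h_v-\partial_1E_S(\cdot,v)=f_v+\tilde f_v$, where $|\tilde f_v|\le1$ and $\norm{\tilde f_v}_1=2m_S(v)$. If $v$ lies in the gap $J$, then $\norm{f_v}_1=2\max_uR_J(u,v)$.
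\end{lemma}

\begin{proof}
Both $h_v-f_v$ and $\partial_1E_S(\cdot,v)$ take values in $[0,1]$, so $|\tilde f_v|\le1$. For $v\in S$, we have $\norm{h_v-\ind{[0,v)}}_1=2\varphi(v)$. Let $v\in J=(a,b)$. By \eqref{eq:derE}, the integrals of $|\tilde f_v|$ over $[0,a]$ and $[b,1]$ are $G(a,v)$ and $G(b,v)$. Its integral over $J$ is
\[
 |C(b,v)-C(a,v)-(v-a)|=|G(a,v)-G(b,v)|.
\]
These three terms add up to $2m_S(v)$. Finally, $f_v$ is decreasing on $J$ with integral zero, and $R_J(u,v)=\int_a^uf_v\dd\lambda$ for $u\in J$ by \eqref{eq:R}. This gives the last assertion.
\end{proof}

\begin{remark}\label{rem:sym}
The survival copula $u+v-1+C(1-u,1-v)$ is again stochastically increasing. Its functions $G$ and $\Delta$ and its dual measures arise from those of $C$ by the reflection $t\mapsto1-t$ in all variables. Every estimate at a left endpoint therefore has a counterpart at a right endpoint. We refer to this as symmetry.
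\end{remark}

\section{Stability in the uniform metric}\label{sec:uniform}

In the uniform metric, a suitable cut set can be read off from the diagonal of $C$.

\begin{theorem}\label{thm:uniform}
Let $C$ be stochastically increasing, $\varepsilon=d_\infty(C,C*C)$ and
\[
 S=\{t\in[0,1]\mid t-C(t,t)\le8\varepsilon\}.
\]
Then
\[
 -8\varepsilon\le C-E_S\le2\varepsilon\qquad\text{and}\qquad D_\infty(C,E_S)\le20\varepsilon .
\]
Conversely, $d_\infty(C,E)\ge\varepsilon/3$ for every ordinal sum $E$ of $\Pi$.
\end{theorem}

The proof rests on a quadratic inequality for
\[
 \rho(J)=\max_{u,v\in[a,b]}R_J(u,v),\qquad J=(a,b).
\]
When $\varphi$ is large at both endpoints of $J$, the inequality excludes intermediate values of $\rho(J)$.

\begin{lemma}\label{lem:quadratic}
In the situation of Theorem~\ref{thm:uniform}, let $J=(a,b)$ be any subinterval of $(0,1)$, $\rho=\rho(J)$ and $r=\min(\varphi(a),\varphi(b))$. Then $\rho\,(r-2\rho)\le\varepsilon r$.
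\end{lemma}

\begin{proof}
We may assume $r>2\rho$. Let $c$ be the midpoint of $J$. For $t\in[a,c]$, \eqref{eq:interp} and \eqref{eq:G} give
\[
 G(c,t)\ge\frac{t-a}2-\rho+\frac{r-(t-a)}2=\frac r2-\rho .
\]
By symmetry, the same bound holds on $[c,b]$. Hence \eqref{eq:defect} yields $\mu_v(J)\le2\varepsilon/(r-2\rho)$ for all $v$. By \eqref{eq:interp}, we also have $g_J(u,t)\le G(u,t)+\rho\ind J(t)$. Integrating against $\mu_v$ and maximizing over $u$ and $v$, we obtain
\[
 \rho\le\varepsilon+\frac{2\varepsilon\rho}{r-2\rho}=\frac{\varepsilon r}{r-2\rho}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
We first show that $\rho(J)\le2\varepsilon$ for every gap $J$ of $S$. If $\varepsilon=0$, then \eqref{eq:G} and \eqref{eq:defect} show that $\mu_v$ vanishes near every point $u$ with $\varphi(u)>0$. Thus $\mu_v(J)=0$ for all $v$, and $\rho(J)=0$.

Let $\varepsilon>0$. For $0<s\le1$, let $J_s$ be the open interval of length $s\lambda(J)$ concentric with $J$. By \eqref{eq:R}, $\rho(J_s)$ is continuous in $s$ and tends to $0$ as $s\to0$. For $s<1$, the endpoints of $J_s$ lie in $J$, so Lemma~\ref{lem:quadratic} applies with $r>8\varepsilon$. The equality $\rho(J_s)=2\varepsilon$ would give $2(r-4\varepsilon)\le r$, which is false. By the intermediate value theorem, $\rho(J_s)<2\varepsilon$ for all $s<1$. Hence $\rho(J)\le2\varepsilon$.

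If $u$ and $v$ lie in a common gap $J=(a,b)$, then \eqref{eq:interp} reads
\[
 (C-E_S)(u,v)=R_J(u,v)-\alpha G(a,v)-\beta G(b,v).
\]
This lies in $[-8\varepsilon,2\varepsilon]$, by \eqref{eq:G} and because $a,b\in S$. Otherwise, the closed interval between $u$ and $v$ meets $S$, and $(C-E_S)(u,v)=-G(u,v)\in[-8\varepsilon,0]$. Since $m_S\le8\varepsilon$, Lemma~\ref{lem:split} gives $D_\infty(C,E_S)\le4\varepsilon+16\varepsilon$.

For the converse, let $E$ be any ordinal sum of $\Pi$ and $d=d_\infty(C,E)$. By \eqref{eq:defect},
\[
 0\le\Delta(u,v)\le d+\int(C^+-E)(u,t)\,\mu_v(\mathrm dt).
\]
The integral vanishes if $u$ belongs to the cut set of $E$. If $u$ lies in a gap $J$, the integral equals $R_J(u,v)$. As $E(\cdot,v)$ is affine on $J$, \eqref{eq:R} shows that $R_J(u,v)\le2d$. Thus $\varepsilon\le3d$.
\end{proof}

The next example shows that no choice of the ordinal sum allows a constant smaller than $3$ in place of $8$.

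\begin{example}
Let $Z$ be uniform on $[-1/3,1/3]$ and $h_v(x)=\mathbb P(\operatorname{dist}(x+Z,2\mathbb Z)\le v)$. Then \eqref{eq:construct} defines a diagonal band copula $C$ \citep{CW}. Each $h_v$ is continuous and piecewise linear with slopes $0$ and $-3/2$. So $C$ is stochastically increasing, and $\mu_v$ has density at most $3/2$ on $(0,1)$. For $v\le u$,
\[
 G(u,v)=\int_u^1h_v\dd\lambda\le\int_u^{2-u}\mathbb P(x+Z\le v)\dd x\le\frac34\Big(\big(\tfrac13-|u-v|\big)^+\Big)^2,
\]
with equality if $u=v\in[1/6,5/6]$. Since $C$ equals its survival copula, the final bound also holds for $u\le v$. Now \eqref{eq:defect} gives $d_\infty(C,C*C)\le1/36$, while $\varphi=1/12$ on $[1/6,5/6]$.

If a cut set $S$ meets this interval, then $d_\infty(C,E_S)\ge1/12$. Otherwise the interval lies in a gap $J$, and $g_J(1/2,1/2)\ge1/6$ gives the same lower bound.
\end{example}

Without monotonicity, even qualitative stability fails in the uniform metric.

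\begin{example}\label{ex:nonmonotone}
Let $A_0=[0,1/3)$. Divide $[1/3,1)$ into $2n$ equal intervals and assign them alternately to $A_1$ and $A_2$. Let $C_n$ have density $3$ on $(A_0\times A_1)\cup(A_1\times A_2)\cup(A_2\times A_0)$. Then $C_n*C_n$ arises from $C_n$ by interchanging $A_1$ and $A_2$, so $d_\infty(C_n,C_n*C_n)\to0$.

Every idempotent copula $E$ is symmetric \citep{DO}, and hence $E(v,v)=\int_0^1(\partial_1E(t,v))^2\dd t\ge v^2$. As $C_n(1/3,1/3)=0$, each $C_n$ has distance at least $1/9$ from all idempotent copulas.
\end{example}

\section{Stability in the metrics $D_p$}\label{sec:Dp}

Put $\psi(x)=x\log(3+\log(1/x))$ for $0<x\le1$, and $\psi(0)=0$. Differentiation shows that $\psi$ is increasing and concave. Moreover, $\psi(x)\ge x$.

\begin{theorem}\label{thm:Dp}
Let $C$ be stochastically increasing and $\delta=D_1(C,C*C)$. There is an ordinal sum $E$ of $\Pi$ with the following properties.
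\begin{enumerate}
 \item $D_1(C,E)\le K\psi(\delta)$.
 \item $D_p(C,E)\le K_p\,\delta^{1/p}$ for all $1<p<\infty$.
 \item If $C$ is componentwise concave, then $D_1(C,E)\le K\delta$.
\end{enumerate}
\end{theorem}

Throughout this section, $C$ and $\delta$ are as in the theorem, and
\[
 \sigma(v)=\max_u\Delta(u,v),\qquad\theta=\frac1{400},\qquad\kappa=\frac{32}{\theta^2}.
\]
The function $\sigma$ is continuous, and $\int_0^1\sigma\dd\lambda\le\delta/2$ by \eqref{eq:compare}. Since $\sigma$ is small only on average, we replace the fixed threshold of Theorem~\ref{thm:uniform} by one that depends on $v$. Define
\[
 a_v=\max\{t\in[0,v]\mid\varphi(t)\le\kappa\sigma(v)\},\qquad
 b_v=\min\{t\in[v,1]\mid\varphi(t)\le\kappa\sigma(v)\}.
\]
These points exist because $\varphi(0)=\varphi(1)=0$. They are semicontinuous, and hence Borel, functions of $v$.

\begin{lemma}\label{lem:landing}
For every $v\in[0,1]$, we have $\mu_v((a_v,b_v))\le\theta$.
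\end{lemma}

\begin{proof}
By symmetry, it suffices to show that $q=\mu_v([v,b_v))$ is at most $\theta/2$. Suppose $q>0$. Choose a median $t\in[v,b_v)$, so that $\mu_v([v,t])\ge q/2$ and $\mu_v([t,b_v))\ge q/2$. We have $G(t,s)\ge G(t,v)$ for $s\in[v,t]$, and $G(t,s)\ge\varphi(t)-(s-t)$ for $s\ge t$. Lemma~\ref{lem:dual} therefore gives
\[
 \sigma(v)\ge\frac q2\,G(t,v)\qquad\text{and}\qquad\sigma(v)\ge\frac q2\,\varphi(t)-G(t,v).
\]
Together, these imply $q^2\varphi(t)\le8\sigma(v)$. Since $\varphi(t)>\kappa\sigma(v)$, we conclude that $q^2\le8/\kappa=\theta^2/4$.
\end{proof}

We now select the cut set, using the covering argument familiar from the Hardy--Littlewood maximal inequality.

\begin{lemma}\label{lem:cut}
There is a cut set $S$ such that $\int_0^1m_S\dd\lambda\le K\delta$ and every gap $J$ satisfies
\begin{equation}\label{eq:light}
 \int_J\mu_v(J)\dd v\le3\theta\lambda(J).
\end{equation}
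\end{lemma}

\begin{proof}
Define a finite measure on $[0,1]$ by
\[
 \nu(A)=\lambda(\{v\mid a_v\in A\})+\lambda(\{v\mid b_v\in A\}).
\]
Then $\int\varphi\dd\nu\le2\kappa\int_0^1\sigma\dd\lambda\le\kappa\delta$. Call an open interval $I\subseteq(0,1)$ \emph{light} if $\nu(I)<\theta\lambda(I)$. Let $S$ be the complement in $[0,1]$ of the union of all light intervals.

Let $J=(a,b)$ be a gap. Each compact subinterval of $J$ is covered by finitely many light intervals contained in $J$. In a minimal subcover, no point lies in more than two of them. Hence $\nu(J)\le2\theta\lambda(J)$. If $v\in J$ and $a_v,b_v\notin J$, then $J\subseteq(a_v,b_v)$, and $\mu_v(J)\le\theta$ by Lemma~\ref{lem:landing}. The remaining $v\in J$ form a set of measure at most $\nu(J)$. This proves \eqref{eq:light}.

If $a>0$, then no interval containing $a$ is light, so $\nu([a,y))\ge\theta(y-a)$ for $a<y\le b$. The function $G(a,\cdot)$ is continuous and decreasing on $[a,b)$, so its strict superlevel sets there have the form $[a,y)$. Integrating over the levels and using \eqref{eq:G}, we get
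\[
 \theta\int_JG(a,v)\dd v\le\int_{[a,b)}G(a,t)\,\nu(\mathrm dt)\le\int_{[a,b)}\varphi\dd\nu .
\]
This also holds for $a=0$, since $G(0,\cdot)=0$. Likewise, $\theta\int_JG(b,v)\dd v\le\int_{(a,b]}\varphi\dd\nu$.

Finally, $\nu((s-x,s+x))\ge2\theta x$ for $s\in S\cap(0,1)$ and small $x>0$. By Lebesgue's differentiation theorem, the absolutely continuous part of $\nu$ has density at least $\theta$ almost everywhere on $S$. Thus $\theta\int_S\varphi\dd\lambda\le\int\varphi\dd\nu$. The intervals $[a,b)$ belonging to different gaps are disjoint, and so are the intervals $(a,b]$. Adding the estimates yields $\theta\int_0^1m_S\dd\lambda\le3\kappa\delta$.
\end{proof}

Fix this cut set $S$. By Lemma~\ref{lem:split}, it remains to estimate the oscillations $f_v$. In the next three lemmas, $J=(a,b)$ is a gap with length $\ell$ and midpoint $c$. We put
\[
 \sigma_J=\int_J\sigma\dd\lambda,\qquad\nu_J(A)=\int_J\mu_v(A\cap J)\dd v,\qquad\Lambda_J=\int\min(t-a,b-t)\,\nu_J(\mathrm dt).
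\]
By \eqref{eq:light}, \eqref{eq:defect} and the bound $g_J(u,t)\le\min(t-a,b-t)$ for $t\in J$,
\begin{equation}\label{eq:three}
 \nu_J(J)\le3\theta\ell,\qquad\max_u\int G(u,t)\,\nu_J(\mathrm dt)\le\sigma_J,\qquad\int_J\max_uR_J(u,v)\dd v\le\Lambda_J .
\end{equation}

The iterated logarithm enters in the following lemma. A single value of $u$ in the middle inequality of \eqref{eq:three} controls half of the remaining distances from the endpoint, counted on a logarithmic scale.

\begin{lemma}\label{lem:loglog}
We have $\Lambda_J\le K\ell\,\psi(\sigma_J/\ell)$.
\end{lemma}

\begin{proof}
Assume $\Lambda_J>0$ and put $L=\Lambda_J/\ell$. By \eqref{eq:three}, $L\le3\theta\ell/2<\ell/256$. Let $y\in[32L,\ell/2]$, $u=a+y$ and $t\in(a,u]$. With $\beta=y/\ell$ and $\alpha=1-\beta\ge1/2$, formula \eqref{eq:R} reads
\[
 R_J(u,w)=\alpha\big(C(u,w)-C(a,w)\big)-\beta\big(C(b,w)-C(u,w)\big).
\]
Both brackets are increasing and $1$-Lipschitz in $w$. Hence
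\[
 R_J(u,t)\le R_J(u,w)+\beta(w-t)\qquad\text{for }w\ge t.
\]
Average this over $w\in(t,t+s)$, where $s=\ell\sqrt{2L/y}\le\ell/4$. This interval lies in $J$, so \eqref{eq:three} gives
\[
 R_J(u,t)\le\frac{\Lambda_J}s+\frac{\beta s}2=\sqrt{2Ly}.
\]
By \eqref{eq:interp}, $G(u,t)\ge(t-a)/2-\sqrt{2Ly}$. This is at least $(t-a)/4$ when $t-a\ge\sqrt{32Ly}$. Therefore, by \eqref{eq:three},
\begin{equation}\label{eq:range}
 \int_{[a+\sqrt{32Ly},\,a+y]}(t-a)\,\nu_J(\mathrm dt)\le4\sigma_J .
\end{equation}

Now let
\[
 y_k=32L\Big(\frac{\ell}{64L}\Big)^{2^{-k}},\qquad n=\lceil\log_2\log_2(\ell/L)\rceil .
\]
Then $y_0=\ell/2$, $y_{k+1}=\sqrt{32Ly_k}\in[32L,\ell/2]$ and $y_n\le64L$. Apply \eqref{eq:range} with $y=y_0,\ldots,y_{n-1}$, and apply its symmetric counterpart at $b$. The points of $J$ not covered lie within $64L$ of an endpoint. Hence
\[
 \Lambda_J\le8n\sigma_J+64L\cdot3\theta\ell\le8n\sigma_J+\tfrac12\Lambda_J .
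\]
Thus $\Lambda_J\le16n\sigma_J$, and in particular $\sigma_J>0$. If $\Lambda_J\le\sigma_J$, the assertion follows from $\psi(x)\ge x$. Otherwise $\ell/L=\ell^2/\Lambda_J\le\ell/\sigma_J$, so $n\le K\log(3+\log(\ell/\sigma_J))$, and the assertion follows again.
\end{proof}

For $p>1$, a pointwise bound on the oscillation suffices.

\begin{lemma}\label{lem:p}
For $1<p<\infty$ and $v\in J$, we have $\norm{f_v}_p^p\le K_p\,\sigma(v)$.
\end{lemma}

\begin{proof}
Let $a<x\le t\le c\le w<b$. Since $g_J(x,\cdot)\le(x-a)\ind J$, formula \eqref{eq:interp} gives
\[
 G(x,t)\ge G(x,w)\ge g_J(x,w)-R_J(x,w)\ge(x-a)\Big(\frac{b-w}\ell-\mu_w(J)\Big).
\]
Averaging over $w\in(c,b)$ and using \eqref{eq:light}, we find $G(x,t)\ge(x-a)(1/4-6\theta)\ge(x-a)/5$. By \eqref{eq:defect}, $\mu_v([x,c])\le5\sigma(v)/(x-a)$. Together with the symmetric estimate, this yields
\[
 |h_v(x)-h_v(c)|\le\min\Big(1,\frac{5\sigma(v)}{\min(x-a,b-x)}\Big),\qquad x\in J.
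\]
Hence $\int_J|h_v-h_v(c)|^p\dd\lambda\le10p\,\sigma(v)/(p-1)$. Replacing $h_v(c)$ by the mean $\bar h_v$ at most doubles the $L^p(J)$-norm.
\end{proof}

Concavity in the second component makes the iteration in Lemma~\ref{lem:loglog} unnecessary.

\begin{lemma}\label{lem:concave}
If $C$ is componentwise concave, then $\Lambda_J\le3\sigma_J+m_J$, where $m_J=\int_Jm_S\dd\lambda$.
\end{lemma}

\begin{proof}
The function $Q(t)=g_J(c,t)-G(c,t)=C(c,t)-(a+t)/2$ is concave on $J$. By \eqref{eq:interp}, $-m_S\le Q\le R_J(c,\cdot)$ on $J$. Since $g_J(c,t)=\min(t-a,b-t)/2$ for $t\in J$,
\[
 \int_JR_J(c,v)\dd v=\int g_J(c,t)\,\nu_J(\mathrm dt)=\frac{\Lambda_J}2 .
\]
Concavity gives $Q(t)\le2Q((t+w)/2)-Q(w)$ for $t,w\in J$. Averaging over $w$, we obtain $Q(t)\le(2\Lambda_J+m_J)/\ell$. Now integrate $g_J(c,\cdot)=G(c,\cdot)+Q$ against $\nu_J$. By \eqref{eq:three},
\[
 \frac{\Lambda_J}2\le\sigma_J+3\theta(2\Lambda_J+m_J),
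\]
and the assertion follows from $\theta=1/400$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Dp}]
Take $E=E_S$ with $S$ from Lemma~\ref{lem:cut}. Lemma~\ref{lem:split} and \eqref{eq:three} give
\[
 D_1(C,E)\le2\sum_J\Lambda_J+2\int_0^1m_S\dd\lambda\le2\sum_J\Lambda_J+K\delta .
\]
The lengths of the gaps add up to at most $1$, and $\psi(0)=0$. By Lemma~\ref{lem:loglog} and Jensen's inequality,
\[
 \sum_J\Lambda_J\le K\sum_J\lambda(J)\,\psi\Big(\frac{\sigma_J}{\lambda(J)}\Big)\le K\psi\Big(\sum_J\sigma_J\Big)\le K\psi(\delta).
\]
This proves the first assertion. If $C$ is componentwise concave, Lemma~\ref{lem:concave} gives $\sum_J\Lambda_J\le K\delta$ instead, which proves the third. For the second, note that $\norm{\tilde f_v}_p^p\le\norm{\tilde f_v}_1=2m_S(v)$. Minkowski's inequality and Lemma~\ref{lem:p} then yield
\[
 D_p(C,E)\le\Big(K_p\int_0^1\sigma\dd\lambda\Big)^{1/p}+\Big(2\int_0^1m_S\dd\lambda\Big)^{1/p}\le K_p\,\delta^{1/p}.\qedhere
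\]
\end{proof}

\section{Optimal rates for stochastically monotone copulas}\label{sec:optimal}

For a metric $d$ on the set of copulas, define
\[
 \omega_d(\varepsilon)=\sup\Big\{\inf_Sd(C,E_S)\Bigm| C\text{ stochastically monotone},\ d(C,C*C)\le\varepsilon\Big\},
\]
where $S$ runs through all cut sets. We write $\asymp$ if the ratio of the two sides stays between two positive constants for all sufficiently small $\varepsilon>0$. These constants may depend on the metric.

\begin{theorem}\label{thm:main}
The following relations hold.
\begin{enumerate}
 \item $\omega_{d_\infty}(\varepsilon)\asymp\omega_{D_\infty}(\varepsilon)\asymp\varepsilon$. Moreover, $\omega_{d_\infty}(\varepsilon)\le8\varepsilon$ and $\omega_{D_\infty}(\varepsilon)\le10\varepsilon$ for all $\varepsilon\ge0$.
 \item $\omega_{D_1}(\varepsilon)\asymp\varepsilon\log\log(1/\varepsilon)$.
 \item $\omega_{D_p}(\varepsilon)\asymp\varepsilon^{1/p}$ for $1<p<\infty$.
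\end{enumerate}
If the supremum is restricted to componentwise concave copulas, the order for $D_1$ becomes $\varepsilon$, and the other orders are unchanged.
\end{theorem}

Three propositions complete the proof. The first supplies the upper bounds in the decreasing case.

\begin{proposition}\label{prop:sd}
If $C$ is stochastically decreasing, then $d(C,\Pi)\le d(C,C*C)$ for $d=d_\infty$ and for $d=D_p$, $1\le p\le\infty$.
\end{proposition}

\begin{proof}
The Markov product of two stochastically decreasing copulas is stochastically increasing \citep[Corollary~4.1]{SS}. Hence $C\le\Pi\le C*C$, which settles the case $d=d_\infty$.

For fixed $v$, the functions $f=\partial_1C(\cdot,v)-v$ and $g=v-\partial_1(C*C)(\cdot,v)$ are increasing and have mean zero. For $1\le p<\infty$, convexity gives
\[
 |f+g|^p\ge|f|^p+p\operatorname{sgn}(f)|f|^{p-1}g .
\]
By Chebyshev's inequality for two increasing functions, the last term has nonnegative integral. Thus $\norm f_p\le\norm{f+g}_p$, which settles the remaining cases.
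\end{proof}

A single family of checkerboard copulas gives all lower bounds except the one with the iterated logarithm.

\begin{proposition}\label{prop:power}
For $0<\varepsilon\le1/6$, there is a componentwise concave copula $C$ with $|\partial_1C-\partial_1(C*C)|\le\varepsilon$ such that every ordinal sum $E$ of $\Pi$ satisfies
\[
 d_\infty(C,E)\ge\frac\varepsilon9\qquad\text{and}\qquad D_p(C,E)\ge\frac18\Big(\frac\varepsilon6\Big)^{1/p},\quad1\le p<\infty .
\]
\end{proposition}

\begin{proof}
Let $s=\ind{[0,1/2-\varepsilon)}+\ind{[0,1/2+\varepsilon)}-1$, and define $C$ by \eqref{eq:construct} with
\[
 h_v=v+\min(v,1-v)\,s .
\]
Since $s$ is decreasing and $\int_0^us\dd\lambda\ge0$, this copula is componentwise concave. We have $T_Cs=h_{1/2-\varepsilon}+h_{1/2+\varepsilon}-1=(1-2\varepsilon)s$, and so
\[
 h_v-T_Ch_v=2\varepsilon\min(v,1-v)\,s .
\]
This is at most $\varepsilon$ in absolute value. It also shows that $d_\infty(C,C*C)=\varepsilon(1/2-\varepsilon)\ge\varepsilon/3$. The first lower bound now follows from Theorem~\ref{thm:uniform}.

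For $v\in[1/4,1/3]$, the function $h_v$ takes each of the values $v$ and $2v$ on a set of measure at least $2\varepsilon$. These values have distance at least $1/4$ from each other and from $\{0,1\}$. By \eqref{eq:derE}, $|h_v-\partial_1E(\cdot,v)|\ge1/8$ on one of the two sets. Integration over $v$ gives the second lower bound.
\end{proof}

The last construction uses about $\log\log(1/\varepsilon)$ widely separated scales. Each contributes a multiple of $\varepsilon$ to the distance from the ordinal sums. The Markov operator moves each scale to the next one, so that their contributions to $C-C*C$ telescope.

\begin{proposition}\label{prop:loglog}
Let $0<\varepsilon\le2^{-10}$, and let $n\ge1$ be the largest integer with $\varepsilon\,2^{3^{n+1}}\le1/2$. There is a stochastically increasing copula $C$ with $D_1(C,C*C)\le\varepsilon$ and
\[
 D_1(C,E)\ge\frac{n\varepsilon}{128}
\]
for every ordinal sum $E$ of $\Pi$.
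\end{proposition}

\begin{proof}
Put $x_0=0$. For $1\le k\le n+1$, put $x_k=\varepsilon\,2^{3^k}$ and $q_k=\ind{[0,x_k)}/x_k$. We define $h_v$ on three ranges of $v$.

For $0\le v\le x_n$, let
\[
 h_v=\sum_{k=1}^n\lambda\big([0,v]\cap[x_{k-1},x_k]\big)\,q_{k+1}.
\]
The function $\eta=h_{x_n}$ vanishes on $[1/2,1]$ and satisfies
\begin{equation}\label{eq:eta}
 \eta\le\sum_{k=1}^n\frac{x_k}{x_{k+1}}<\frac14,\qquad
 \norm\eta_2\le\sum_{k=1}^n\frac{x_k}{\sqrt{x_{k+1}}}\le\sqrt\varepsilon\sum_{k\ge1}2^{-3^k/2}\le\frac{\sqrt\varepsilon}2 .
\end{equation}
For $x_n\le v\le1/4$, let $h_v=\max(\eta,c_v)$, where $c_v\in[0,v]$ is the unique constant for which $h_v$ has integral $v$. The constant $c_v$ increases with $v$, and $h_{1/4}=1/4$. For $1/4\le v\le1$, let
\[
 h_v=v+\varepsilon\,\tau(v)\sum_{k=1}^n(q_k-1),\qquad\tau(v)=\min(v-1/4,\,1-v).
\]
Since
\begin{equation}\label{eq:seventh}
 \varepsilon\,\Big|\sum_{k=1}^n(q_k-1)\Big|\le\sum_{k\ge1}2^{-3^k}\le\frac17,
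\end{equation}
the functions $h_v$ increase with $v$ on this range too, from $1/4$ to $1$. Every $h_v$ is a decreasing function with integral $v$. Hence \eqref{eq:construct} defines a stochastically increasing copula $C$. Write $T=T_C$.

We first estimate $D_1(C,C*C)$. For $v\le1/4$, we have $h_v\le\max(\eta,v)$. As $T$ is a contraction fixing the constants,
\[
 \norm{h_v-Th_v}_1\le2\norm{h_v-v}_1=4\int_0^1(h_v-v)^+\dd\lambda\le4\int_0^1(\eta-v)^+\dd\lambda .
\]
The integral of the right-hand side over $v$ is at most $2\norm\eta_2^2\le\varepsilon/2$.

For $1\le k\le n$, we have $x_kTq_k=h_{x_k}=h_{x_{k-1}}+(x_k-x_{k-1})q_{k+1}$. Hence $\norm{Tq_k-q_{k+1}}_1\le2x_{k-1}/x_k$, and \eqref{eq:eta} gives
\[
 \Big\lVert\sum_{k=1}^n(q_k-Tq_k)\Big\rVert_1\le\norm{q_1-q_{n+1}}_1+2\sum_{k=1}^n\frac{x_{k-1}}{x_k}\le3 .
\]
Thus $\norm{h_v-Th_v}_1\le3\varepsilon\tau(v)$ for $v\ge1/4$. Since $\int_{1/4}^1\tau\dd\lambda=9/64$, we obtain $D_1(C,C*C)\le\varepsilon/2+27\varepsilon/64\le\varepsilon$.

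Now let $E$ be an ordinal sum of $\Pi$ and $v\in[1/2,3/4]$. Then $1/4\le\tau(v)\le3/8$, and $1/8\le h_v\le7/8$ by \eqref{eq:seventh}. By \eqref{eq:derE}, $\partial_1E(\cdot,v)$ takes values in $\{0,\gamma,1\}$ for some $\gamma\in[0,1]$. Therefore
\[
 |h_v-\partial_1E(\cdot,v)|\ge\tfrac18|h_v-\gamma| .
\]
Write $h_v-\gamma=F-\gamma'$, where $F=\varepsilon\tau(v)\sum_{k=1}^nq_k$ and $\gamma'$ is a constant. Since $F$ vanishes on $[1/2,1]$,
\[
 \norm{F-\gamma'}_1\ge\int_0^{1/2}(F-|\gamma'|)\dd\lambda+\frac{|\gamma'|}2=n\varepsilon\tau(v)\ge\frac{n\varepsilon}4 .
\]
Integration over $v\in[1/2,3/4]$ yields $D_1(C,E)\ge n\varepsilon/128$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from Theorems~\ref{thm:uniform} and~\ref{thm:Dp} and Proposition~\ref{prop:sd}, together with $2d_\infty\le D_\infty$ and $D_1\le D_p$. The integer in Proposition~\ref{prop:loglog} satisfies $n\asymp\log\log(1/\varepsilon)$, which gives the lower bound for $\omega_{D_1}$. All other lower bounds, including those for componentwise concave copulas, follow from Proposition~\ref{prop:power} and $D_\infty\ge2d_\infty$.
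\end{proof}

We close with the consequence for Markov operators. It is a quantitative form of the description of monotonicity-preserving conditional expectations in \citet{SS}. For a cut set $S$, the conditional expectation $T_{E_S}$ replaces a function by its mean on each gap and leaves it unchanged on $S$.

\begin{corollary}
Let $T$ be a Markov operator which maps all decreasing functions to decreasing functions, or all of them to increasing functions. Suppose that $\norm{(T^2-T)\ind{[0,v]}}_1\le\varepsilon$ for all $v\in[0,1]$. Then there is a cut set $S$ such that
\[
 \norm{Tf-T_{E_S}f}_1\le10\,\varepsilon\,V(f)
\]
for every $f:[0,1]\to\mathbb R$ of finite total variation $V(f)$.
\end{corollary}

\begin{proof}
We have $T=T_C$ for a stochastically monotone copula $C$ with $D_\infty(C,C*C)\le\varepsilon$. Theorem~\ref{thm:uniform} or Proposition~\ref{prop:sd} provides $S$ with $\norm{(T-T_{E_S})\ind{[0,v]}}_1\le10\varepsilon$ for all $v$. Up to an additive constant, $f$ equals $\int\ind{[0,v]}\,\zeta(\mathrm dv)$ almost everywhere, for a signed measure $\zeta$ of total variation at most $V(f)$. Both operators fix the constants, so integration against $\zeta$ proves the claim.
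\end{proof}

\end{document}
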